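\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\col}{\operatorname{col}}

\begin{document}

\title{An Asymptotically Exact Stabilizability Test of Fixed Order for Networked Control Systems with Input Delay and Markovian Packet Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies mean square stabilization through a channel that delays each input by $d$ steps and drops packets according to a finite Markov chain, whose past states the controller knows. The available criteria have a number of unknowns that grows with $d$. Moreover, we show by a counterexample that the positivity condition in the Riccati criterion of Li, Han and Zhang is not necessary. We define an index $\kappa_d$ by a linear matrix inequality whose order does not depend on $d$ and which needs no observability assumption. Suppose that the maximal correlation $\beta$ of consecutive channel states is less than one, as it is for every ergodic two-state channel. Then, for every stabilizable pair $(A,B)$ and every delay above a threshold set by the channel, $(1+\varepsilon_d)\kappa_d<1$ is sufficient and $(1-\varepsilon_d)\kappa_d<1$ is necessary. The gap $\varepsilon_d=O(d\beta^d)$ is explicit and independent of the plant. If the chain forgets its initial state in $L$ steps and $d\ge 2L-1$, there is no gap. For an ergodic two-state channel and a weakly unstable plant whose unstable part is fully actuated, a closed formula gives the largest tolerable delay to within one step.
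\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} a feedback loop is closed over a communication network, commands reach the actuator late, and some never arrive \cite{hes}. Losses also tend to come in bursts, which are commonly modeled by a Markov chain. A basic question about such a networked control system (NCS) is how much delay and loss an unstable plant can tolerate.

For independent losses the question is well understood. \cite{elia} treated memoryless fading by a mean square small-gain argument. With input delay, \cite{zlxf} and \cite{tan} characterized stabilizability by Riccati equations of the order of the plant, and \cite{qi} related it to the unstable poles. \cite{lls} extended the frequency-domain approach to channels whose impulse responses at different sending times are independent. Markovian losses do not have this property.

For Markovian losses, the NCS can be written as a Markov jump linear system by appending the last $d$ inputs to the state. The exact criteria of \cite{cfm} and \cite{zd} then apply, in dimension $n+dm$. The closest work to ours is that of Li, Han and Zhang \cite{lhz}. Their main result, Theorem~3, states that under exact observability the NCS with a two-state channel is stabilizable if and only if certain coupled Riccati-type equations have a unique solution satisfying a positivity condition. \cite{hlz} and \cite{llz} gave criteria of this kind for general jump systems and for hold-input actuators. In all of them the number of unknowns grows with $d$, and the tolerable delay is left implicit. In addition, the necessity part of \cite[Theorem~3]{lhz} fails, as Example~1 below shows.

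In this paper we give a test whose order is independent of $d$, for plants of any dimension and channels with finitely many states. It is exact for channels of finite memory once the delay is about twice the memory. For channels with maximal correlation below one, including every ergodic channel of \cite{lhz}, its necessary and sufficient parts differ by a factor that tends to one exponentially in $d$, uniformly over all plants. To our knowledge, neither such a test nor the delay formula it yields was known for Markovian losses.

Several tools are borrowed: the predictor \cite{art}, martingale approximation of a dependent sequence \cite{gor}, Gramian formulations of quadratic problems \cite{bv}, the small-gain viewpoint \cite{elia}, and control of marginal modes with vanishing energy \cite{pz}. The new step is Lemma~3, which compares the true loop with a deterministic problem using constants that do not involve the plant.

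Section II states the problem, and Section III constructs the index. Section IV contains the stabilization results. Examples and conclusions follow in Sections V and VI. The proofs are in the Appendices.

\emph{Notation}: $Y'$, $Y^*$, $Y^\dagger$ and $\varrho(Y)$ are the transpose, conjugate transpose, pseudoinverse and spectral radius of $Y$. Matrix inequalities refer to the semidefinite order, $|\cdot|$ is the Euclidean norm, and $\otimes$ is the Kronecker product. A random sequence is square summable if its second moments are summable.

\section{Problem Statement}

We study the NCS
\begin{equation}\label{sys}
x(k+1)=Ax(k)+\theta_kBu(k-d),\qquad \theta_k=f(s_k),
\end{equation}
with $x(k)\in\mathbb R^n$, $u(k)\in\mathbb R^m$ and $d\ge1$. The channel state $s_k$ is an irreducible Markov chain with $N$ states, transition matrix $\Xi=[\xi_{ij}]$ and stationary law $\pi$. The function $f$ is nonnegative and not constant. The initial data $x(0),u(-1),\dots,u(-d),s_{-1}$ are given. A control is admissible if $u(k)$ is $\F_{k-1}$-measurable, where $\F_k=\sigma(s_0,\dots,s_k)$ and $\F_{-1}$ is trivial. The \emph{two-state channel} of \cite{lhz} is the case $\theta_k=s_k\in\{0,1\}$.

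\emph{Definition 1}: Put $z(k)=\col(x(k),u(k-1),\dots,u(k-d))$. System \eqref{sys} is mean square stabilizable if some feedback $u(k)=\tilde K_{s_{k-1}}z(k)$ gives $\E|z(k)|^2\to0$ for all initial data.

\emph{Problem 1}: Decide mean square stabilizability by a test whose order does not depend on $d$.

Write $\pi\phi=\sum_i\pi_i\phi(i)$, $\mu=\pi f>0$ and $\pi_{\min}=\min_i\pi_i$. Fix an orthonormal basis of the $\Xi$-invariant subspace $\{\phi:\pi\phi=0\}$ of $L^2(\pi)$. In this basis, let $\Xi_0$ be the matrix of $\Xi$ and let $c\in\mathbb R^{N-1}$ represent $f-\mu$. Put
\[
\beta=\|\Xi_0\|\le1,\qquad \Lambda=I-\Xi_0'\Xi_0\ge0 .
\]
The number $\beta$ is the maximal correlation of consecutive states of the stationary chain.

\emph{Assumption 1}: Either $\beta<1$, or $\Xi_0^L=0$ for some $L$ with $2L-1\le d$.

The gap of the test is defined by
\begin{equation}\label{eps}
\varepsilon_d=0\ \text{ if the second alternative holds},\qquad
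\varepsilon_d=\frac{5(d+1)\beta^d}{\pi_{\min}(1-\beta)^2}\ \text{ otherwise}.
\end{equation}

\emph{Remark 1}: The first alternative holds for every aperiodic reversible chain, and whenever all $\xi_{ii}>0$. For the two-state channel,
\[
\Xi_0=\rho:=\xi_{00}+\xi_{11}-1,\qquad \mu=\frac{\xi_{01}}{\xi_{01}+\xi_{10}},\qquad c^2=\mu(1-\mu),
\]
so it holds whenever the channel is ergodic. The condition $\Xi_0^L=0$ says that the chain forgets its initial state in $L$ steps. An example is a channel in which independent disturbances each erase $L$ consecutive packets, with $s_k$ recording the last $L$ disturbance indicators.

\section{A Deterministic Auxiliary Problem}

We begin with a standard fact about jump systems \cite{cfm}, in the form needed here.

\emph{Lemma 1}: System \eqref{sys} is mean square stabilizable if and only if, for $u(-1)=\dots=u(-d)=0$ and every $x(0)$ and $s_{-1}$, some admissible control makes $x$ and $u$ square summable.

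\emph{Proof}: See Appendix A.

From now on $u(k)=0$ for $k<0$. The predictor $y(k)=\E[x(k+d)|\F_{k-1}]$ satisfies $y(0)=A^dx(0)$ and
\begin{equation}\label{pred}
y(k+1)=Ay(k)+Bw(k)+\eta(k),\qquad w(k)=g_ku(k),
\end{equation}
where $g_k=(\Xi^{d+1}f)(s_{k-1})$ and
\begin{equation}\label{eta}
\eta(k)=\sum_{j=0}^dD_{k,j}A^{d-j}Bu(k-d+j),\qquad
D_{k,j}=(\Xi^jf)(s_k)-(\Xi^{j+1}f)(s_{k-1}).
\end{equation}
Indeed, $\eta(k)=\E[x(k+d+1)|\F_k]-\E[x(k+d+1)|\F_{k-1}]$. In particular, $\eta$ is a martingale difference sequence.

Let $(A,B)$ be stabilizable in the deterministic sense. Choose coordinates with $A=\diag(A_+,A_\circ,A_-)$, the blocks having eigenvalues outside, on and inside the unit circle. The subscript $+$ denotes the first block of a vector or of $B$. Let $\nu$ be the order of $A_+$ and put $T=A_+^{-1}$. The pair $(A_+,B_+)$ is controllable.

For a deterministic $w\in\ell^2$ vanishing on $k<0$, and a $\nu\times\nu$ matrix $X\ge0$, define
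\begin{align}
\zeta(k)&=\sum_{j\ge0}(\Xi_0^jc)\otimes\big(T^jB_+w(k+j)\big),\qquad k\in\mathbb Z,\nonumber\\
\N_X(w)&=\mu^{-2}\sum_{k\in\mathbb Z}\zeta(k)'\big(\Lambda\otimes (A_+^d)'XA_+^d\big)\zeta(k).\label{N}
\end{align}
The quadratic form $\N_X$ is bounded on $\ell^2$ and is unchanged when $w$ is delayed. We say that $w$ \emph{steers} $v\in\mathbb R^\nu$ if
\[
v=-\sum_{k\ge0}T^{k+1}B_+w(k).
\]
Equivalently, the solution of $y_+(k+1)=A_+y_+(k)+B_+w(k)$ with $y_+(0)=v$ lies in $\ell^2$. The infimum of a nonnegative quadratic form over the fibers of a linear surjection is again a quadratic form. We can therefore define $\Phi(X)\ge0$ by
\[
v'\Phi(X)v=\inf\{\N_X(w):w\text{ steers }v\}.
\]
The map $\Phi$ is monotone and positively homogeneous.

The index is the Perron value of $\Phi$, and we compute it by a linear matrix inequality (LMI). Put
\[
\mathcal A=\begin{bmatrix}T&0\\0&\Xi_0\otimes T\end{bmatrix},\qquad
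\mathcal B=\begin{bmatrix}-TB_+\\ c\otimes B_+\end{bmatrix},\qquad
\mathcal M=[\,\mathcal A\ \ \mathcal B\,].
\]
For a symmetric matrix $G$ of order $N\nu+m$, let $G_0$ be its leading block of order $N\nu$, and put $S=\mathcal MG\mathcal M'-G_0$. Let $S_y$ be the leading block of $S$ of order $\nu$. Let $S_\zeta$ and $G_\zeta$ be the trailing blocks of $S$ and $G_0$ of order $(N-1)\nu$. Let $Y$ solve the Lyapunov equation
\[
Y=(\Xi_0\otimes T)Y(\Xi_0\otimes T)'+S_\zeta,
\]
and split $G_\zeta+Y$ into $\nu\times\nu$ blocks $Z_{ij}$. The matrix
\[
V(G)=\mu^{-2}A_+^d\Big(\sum_{i,j}\Lambda_{ij}Z_{ij}\Big)(A_+^d)'
\]
is linear in $G$. Define
\begin{equation}\label{kappa}
\kappa_d=\kappa_d(A,B)=\inf\{\kappa>0:\ G\ge0,\ S\ge0,\ V(G)<\kappa S_y\ \text{ for some }G\},
\end{equation}
with $\kappa_d=0$ if $\nu=0$. The delay enters \eqref{kappa} only through the matrix power $A_+^d$.

Let $\mathcal C=\{X\ge0:T'XT\le X\}$.

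\emph{Lemma 2}: Let $\nu\ge1$. Then $\kappa_d$ is finite, and the following hold.

(1) If $\kappa>\kappa_d$, then $\Phi(X)<\kappa X$ for some $X>0$ in $\mathcal C$.

(2) If $\kappa_d>0$, then $\Phi(X)\ge\kappa_dX$ for some nonzero $X\in\mathcal C$.

(3) If $\Phi(X)\ge\kappa X$ for some nonzero $X\ge0$, then $\kappa_d\ge\kappa$. If $\Phi(X)\le\kappa X$ for some $X>0$, then $\kappa_d\le\kappa$.

\emph{Proof}: See Appendix B.

The next lemma links the auxiliary problem to the NCS. The inputs that carry most of the weight in \eqref{eta} were chosen about $d$ steps earlier, so they are nearly independent of the present channel state. Restricting $X$ to $\mathcal C$ makes the resulting estimate uniform in the plant.

\emph{Lemma 3}: Let Assumption 1 hold and $\varepsilon_d<1$. Then $g_k\ge9\mu/10$. For every $X\in\mathcal C$ and every square summable admissible control,
\begin{equation}\label{comp}
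(1-\varepsilon_d)\,\E\N_X(w)\le\sum_{k\ge0}\E[\eta_+(k)'X\eta_+(k)]\le(1+\varepsilon_d)\,\E\N_X(w).
\end{equation}

\emph{Proof}: See Appendix C.

\section{Stabilizing Results}

We can now state the main result.

\emph{Theorem 1}: Let Assumption 1 hold and $\varepsilon_d<1$.

(1) If system \eqref{sys} is mean square stabilizable, then $(A,B)$ is stabilizable and $(1-\varepsilon_d)\kappa_d<1$.

(2) If $(A,B)$ is stabilizable and $(1+\varepsilon_d)\kappa_d<1$, then system \eqref{sys} is mean square stabilizable.

In particular, if $\Xi_0^L=0$ and $d\ge2L-1$, then \eqref{sys} is mean square stabilizable if and only if $(A,B)$ is stabilizable and $\kappa_d<1$.

\emph{Proof}: See Appendix D.

When $\varepsilon_d>0$, Theorem 1 leaves a band of values of $\kappa_d$ undecided. The next result shows that the corresponding set of plants is thin.

\emph{Theorem 2}: Let Assumption 1 hold, let $\varepsilon_d<1$, and let $(A,B)$ be stabilizable. Put $r_d=(1-\varepsilon_d)^{-1/(d+2)}$. If $\kappa_d(A,B)<1$, then \eqref{sys} with $A/r_d$ in place of $A$ is mean square stabilizable. If $\kappa_d(A,B)\ge1$, then \eqref{sys} with $r_dA$ in place of $A$ is not.

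\emph{Proof}: See Appendix E.

\emph{Remark 2}: For $\beta<1$ we have $r_d=1+O(\beta^d)$. Thus the single condition $\kappa_d<1$ locates the boundary of stabilizability along every ray $\{rA:r>0\}$ with relative error $O(\beta^d)$. The constant depends on the channel alone, and not on $A$, $B$, $n$ or $m$.

\emph{Remark 3}: For a channel with $\beta<1$, only finitely many delays have $\varepsilon_d\ge1$. Theorem 1 says nothing about them. There, and inside the band, the exact criteria for the augmented system \cite{cfm}, \cite{zd} remain available.

The index has a closed form when the unstable part is fully actuated. This includes every stabilizable plant with exactly one eigenvalue outside the unit circle. For the two-state channel and $a>1$, put
\begin{equation}\label{kd}
h_d(a)=\frac{(1-\mu)(1-\rho^2)}{\mu}\cdot\frac{a^{2d}(a^2-1)}{(1-\rho/a^2)^2},\qquad
d^*=-\frac{\ln h_0(a)}{2\ln a}.
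\end{equation}

\emph{Corollary 1}: Consider an ergodic two-state channel. Let $(A,B)$ be stabilizable, with $a=\varrho(A)>1$ and $\operatorname{rank}B_+=\nu$.

(1) If $\varepsilon_d<1$, then $\kappa_d=h_d(a)$.

(2) There is $a_0>1$, depending only on the channel, such that for $a<a_0$ system \eqref{sys} is mean square stabilizable exactly when $d\le d_{\max}$, where
\[
\lfloor d^*-\delta\rfloor\le d_{\max}\le\lfloor d^*+\delta\rfloor,\qquad \delta=e^{-1/(a-1)}.
\]

\emph{Proof}: See Appendix F.

\emph{Remark 4}: For independent losses, $\rho=0$ and $\varepsilon_d=0$. Theorem 1 and Corollary 1 then give $(1-\mu)a^{2d}(a^2-1)<\mu$, the condition known for scalar plants \cite{tan}. For $a$ near one, correlation multiplies the left side by approximately $(1+\rho)/(1-\rho)$.

When several unstable modes share one input, they interact through the spectral density of the stationary losses,
\[
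\psi(\omega)=\sum_{k\in\mathbb Z}\operatorname{Cov}(\theta_0,\theta_k)e^{\mathrm ik\omega}.
\]

\emph{Corollary 2}: Let $\beta<1$ and $m=1$. Consider stabilizable plants for which $A_+$ has eigenvalues $\lambda_i=a_ie^{\mathrm i\omega_i}$, $i=1,\dots,\nu$, with fixed angles $\omega_i$ that are distinct modulo $2\pi$. As $\max_ia_i\to1$, uniformly in $d$,
\[
\kappa_d=(1+o(1))\,\varrho(U),\qquad U_{ij}=\mu^{-2}(a_i^2-1)\,\psi(\omega_i-\omega_j)\,a_j^{2d}.
\]

\emph{Proof}: See Appendix G.

\section{Numerical Examples}

\emph{Example 1}: This example shows that the condition of \cite[Theorem~3]{lhz} is not necessary. In the notation of that paper, its equations for a scalar plant with $B=1$, $d=1$ and cost weights $Q,R$ are
\begin{align*}
P_i&=A^2\sum_j\xi_{ij}P_j+Q-\frac{(M_i^0)^2}{\Gamma_i},&
\Gamma_i&=R+\sum_j\xi_{ij}\Big(\xi_{j1}P_1-\frac{(M_j^1)^2}{\Gamma_j}\Big),\\
F_i&=\xi_{i1}AP_1-\frac{M_i^0M_i^1}{\Gamma_i},&
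M_i^0&=A\sum_j\xi_{ij}F_j,\qquad M_i^1=\xi_{i1}F_1 .
\end{align*}
Its positivity condition is $P_j-F_j^2/\Gamma_i>0$ for all $i,j\in\{0,1\}$. The argument of \cite{lhz} also requires $\Gamma_i>0$.

Take $A=\xi_{11}=1/2$, $Q=1$ and $R=\xi_{01}=\epsilon=1/200$. The plant is observable and is stabilized by $u=0$. Suppose that a solution with $\Gamma_0,\Gamma_1>0$ satisfies the positivity condition.

The first equation gives $0<P_j\le4/3$. The second gives $\Gamma_0\le\epsilon+\frac32\epsilon\cdot\frac43=3\epsilon$. Hence $F_j^2<4\epsilon$ for both $j$, and $|M_1^0M_1^1|\le\epsilon$. By Jensen's inequality,
\[
(M_1^0)^2/\Gamma_1\le A^2\sum_j\xi_{1j}F_j^2/\Gamma_1<A^2\sum_j\xi_{1j}P_j,
\]
so $P_1>1$. Since $(M_j^1)^2/\Gamma_j\le\xi_{j1}^2P_1$, we obtain $\Gamma_1>\xi_{11}^2(1-\xi_{11})P_1>1/8$. Therefore $F_1>1/4-8\epsilon=0.21$, which contradicts $F_1^2<0.02$.

The difficulty lies in the proof of \cite[Lemma~3]{lhz}, where a conditional expectation of a mode-dependent matrix is replaced by the matrix itself. For this plant $\kappa_d=0$.

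\emph{Example 2}: Take $\xi_{00}=0.9$ and $\xi_{11}=0.7$, so that $\mu=0.25$ and $\rho=0.6$. Take any stabilizable plant whose only eigenvalue outside the unit circle is the simple eigenvalue $1.01$. Formula \eqref{kd} gives
\[
\kappa_{74}\approx0.992,\qquad \kappa_{75}\approx1.012,
\]
while $\varepsilon_{74},\varepsilon_{75}<10^{-12}$. By Theorem 1, the largest tolerable delay is exactly $74$. Independent losses at the same rate would allow the delay $141$. The augmented system needed to certify $d=74$ directly has order $n+74m$.

\section{Conclusion}

We have related mean square stabilizability under input delay and Markovian losses to an LMI whose order is independent of the delay. The test is exact for a chain of memory $L$ when $d\ge2L-1$. When $\beta<1$ and the delay is large enough, it is exact up to an exponentially small gap that is the same for all plants. We do not know whether a test of fixed order can close this gap at every delay, and we have not considered the optimal quadratic cost.

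\appendices

\section{Proof of Lemma 1}

Write \eqref{sys} as $z(k+1)=\tilde A_{s_k}z(k)+\tilde Bu(k)$. Under a feedback as in Definition 1, the matrices $\E[z(k)z(k)'1_{\{s_{k-1}=i\}}]$ obey a constant linear recursion in finite dimension. If they tend to zero, they do so exponentially. This proves necessity.

For sufficiency, the cost $\sum_k\E(|z(k)|^2+|u(k)|^2)$ can be made finite from all initial data: apply $u=0$ for $d$ steps and then use the hypothesis. Hence the finite-horizon value matrices, which increase with the horizon, are bounded. Their limits $\Pi_i\ge I$ satisfy
\[
z'\Pi_iz=|z|^2+\min_u\Big\{|u|^2+\sum_j\xi_{ij}(\tilde A_jz+\tilde Bu)'\Pi_j(\tilde A_jz+\tilde Bu)\Big\}.
\]
The minimizer is linear, $u=\tilde K_iz$. Under this feedback, $\E[z(k)'\Pi_{s_{k-1}}z(k)]$ decreases by at least $\E|z(k)|^2$ at each step. Thus $\E|z(k)|^2\to0$.

\section{Proof of Lemma 2}

Call $G$ allowed if $G\ge0$ and $S\ge0$. The allowed matrices form a convex cone, on which $V(G)\ge0$. We first prove two facts.

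(a) \emph{If $w$ steers $v$, there is an allowed $G$ with $S_y=vv'$ and $\tr(XV(G))=\N_X(w)$ for all $X\ge0$.}

The sequence $\sigma(k)=\col(y_+(k),\zeta(k))$, $k\ge0$, is the unique $\ell^2$ solution of
\begin{equation}\label{back}
\sigma(k)=\mathcal A\sigma(k+1)+\mathcal Bw(k),
\end{equation}
because $\varrho(\mathcal A)<1$. Let $G$ be the sum over $k\ge0$ of the outer products of $\col(\sigma(k+1),w(k))$ with itself. Then $S=\sigma(0)\sigma(0)'$, $G_\zeta=\sum_{k\ge1}\zeta(k)\zeta(k)'$ and $Y=\sum_{k\le0}\zeta(k)\zeta(k)'$. This gives (a).

(b) \emph{If $G$ is allowed and $X\ge0$, then $\tr(\Phi(X)S_y)\le\tr(XV(G))$.}

Put $\Sigma=\mathcal MG\mathcal M'=G_0+S$ and $J=\col(J_1,J_2)=G\mathcal M'\Sigma^\dagger$, with $J_1$ square. Then $\mathcal MJ$ is the identity on the range of $\Sigma$, and $J\Sigma J'\le G$. In particular, $J_1\Sigma J_1'\le\Sigma-S$. So $J_1$ preserves the range of $\Sigma$, and
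\[
\sum_{k\ge1}J_1^kS(J_1^k)'\le\Sigma-S=G_0.
\]
Write $S=\sum_i\sigma_i\sigma_i'$. Each $\sigma_i$ lies in the range of $\Sigma$. The sequences $\sigma(k)=J_1^k\sigma_i$ and $w_i(k)=J_2\sigma(k)$ are therefore $\ell^2$ solutions of \eqref{back}, and $w_i$ steers the first block $v_i$ of $\sigma_i$. Summed over $i$, the terms $\zeta(k)\zeta(k)'$ total at most $G_\zeta$ over $k\ge1$ and exactly $Y$ over $k\le0$. Hence
\[
\tr(\Phi(X)S_y)=\sum_iv_i'\Phi(X)v_i\le\sum_i\N_X(w_i)\le\tr(XV(G)).
\]

Summing (a) over a basis gives an allowed $G$ with $S_y>0$, so $\kappa_d<\infty$. Since $V(G)<\kappa S_y$ forces $S_y>0$, the feasible values of $\kappa$ in \eqref{kappa} form the open interval $(\kappa_d,\infty)$. Also,
\begin{equation}\label{inC}
\Phi(X)\in\mathcal C\quad\text{for all }X\ge0,
\end{equation}
because if $w$ steers $v$, then $w$ delayed by one step steers $Tv$ at the same cost.

(1) Choose an allowed $G$ with $S_y>0$ and $V(G)\le\vartheta\kappa S_y$, where $\vartheta<1$. Put $X_0=\sum_{k\ge0}(T^k)'T^k$ and $X_{j+1}=X_0+\Phi(X_j)/\kappa$. These matrices increase, are positive definite, and lie in $\mathcal C$ by \eqref{inC}. By (b),
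\[
\tr(X_{j+1}S_y)\le\tr(X_0S_y)+\vartheta\tr(X_jS_y).
\]
So they converge. For large $j$ we have $X_{j+1}-X_j<X_0$, that is, $\Phi(X_j)<\kappa X_j$.

(2) The convex cone $\{\kappa_dS_y-V(G):G\text{ allowed}\}$ contains no positive definite matrix. Separation gives a nonzero $X\ge0$ with $\kappa_d\tr(XS_y)\le\tr(XV(G))$ for all allowed $G$. By (a), $\Phi(X)\ge\kappa_dX$. The nonzero matrix $\Phi(X)$ satisfies the same inequality by monotonicity, and it lies in $\mathcal C$.

(3) If $\kappa>\kappa_d$ and $X\ge0$ is nonzero, then (b) gives $\tr(\Phi(X)S_y)<\kappa\tr(XS_y)$ for a feasible $G$. This proves the first claim. For the second, assume $\kappa_d>0$ and take $\hat X$ from (2). Let $t$ be the least number with $\hat X\le tX$. Then $\kappa_d\hat X\le\Phi(\hat X)\le t\kappa X$, so $\kappa_d\le\kappa$.

\section{Proof of Lemma 3}

For sequences indexed by $\mathbb Z$, use the seminorm $\|b\|^2=\sum_k\E[b(k)'Xb(k)]$, with $I\otimes X$ in place of $X$ for Kronecker products. Since $X\in\mathcal C$, multiplication by $T$ does not increase it. Put
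\[
b=A_+^dB_+u,\qquad \tilde b=\mu^{-1}A_+^dB_+w,\qquad
(Hb)(k)=\sum_{j\ge0}(\Lambda^{1/2}\Xi_0^jc)\otimes T^jb(k+j),
\]
and let $H_d$ be the same sum restricted to $j\le d$. Then $\E\N_X(w)=\|H\tilde b\|^2$.

\emph{Step 1: An exact expansion.} Let $c_{jl}(i)=\E[D_{k,j}D_{k,l}|s_{k-1}=i]$. By \eqref{eta},
\[
\pi c_{jl}=(\Xi_0^jc)'(\Xi_0^lc)-(\Xi_0^{j+1}c)'(\Xi_0^{l+1}c)=(\Xi_0^jc)'\Lambda(\Xi_0^lc).
\]
The Cauchy--Schwarz inequality then gives $\pi|c_{jl}|\le|c|^2\beta^{j+l}$. Put $p=\max(j,l)$. Both $b(k-d+j)$ and $b(k-d+l)$ are $\F_{k-d+p-1}$-measurable, so
\begin{equation}\label{exp}
\|\eta_+\|^2=\sum_k\sum_{j,l=0}^d\E\Big[(\Xi^{d-p}c_{jl})(s_{k-d+p-1})\,\big(T^jb(k-d+j)\big)'X\big(T^lb(k-d+l)\big)\Big].
\end{equation}
Terms containing an input with negative index are zero. Replacing $\Xi^{d-p}c_{jl}$ by $\pi c_{jl}$ turns the right side into $\|H_db\|^2$.

Suppose that $\Xi_0^L=0$ and $d\ge2L-1$. Then $g_k=\mu$, $\tilde b=b$ and $H_d=H$. Moreover, $c_{jl}=0$ unless $p\le L-1$. In that case $d-p\ge L$, so $\Xi^{d-p}c_{jl}=\pi c_{jl}$. Hence \eqref{comp} holds with $\varepsilon_d=0$.

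In the remaining steps $\beta<1$. Put
\[
\tau=\frac{\beta^d}{\pi_{\min}},\qquad t=\frac{\tau}{(1-\beta)^2}=\frac{\varepsilon_d}{5(d+1)}<\frac1{10},\qquad
\chi=\frac{1+\beta}{1-\beta}\le\frac1{(1-\beta)^2}.
\]

\emph{Step 2: Mixing.} The function $\phi_i=1_{\{i\}}/\pi_i-1$ has mean zero and squared norm $1/\pi_i-1$ in $L^2(\pi)$. Also, $(\Xi^k)_{ij}/\pi_j-1=\langle\phi_i,\Xi^k\phi_j\rangle_\pi$. Therefore, for every function $\phi$,
\begin{equation}\label{mix}
|(\Xi^k\phi)(i)-\pi\phi|\le(\pi_{\min}^{-1}-1)\beta^k\,\pi|\phi| .
\end{equation}
Taking $\phi=f\ge0$ gives $|g_k/\mu-1|\le(\pi_{\min}^{-1}-1)\beta^{d+1}<1/10$. Hence $g_k\ge9\mu/10$ and
\begin{equation}\label{bb}
\|\tilde b-b\|\le(\pi_{\min}^{-1}-1)\beta^{d+1}\|b\|,\qquad \|b\|\le\tfrac{10}9\|\tilde b\|.
\end{equation}
Next apply \eqref{mix} to $c_{jl}$ in \eqref{exp}, and use the Cauchy--Schwarz inequality over $k$. This gives
\begin{equation}\label{het}
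\big|\|\eta_+\|^2-\|H_db\|^2\big|\le\frac{|c|^2\|b\|^2}{\pi_{\min}}\sum_{j,l=0}^d\beta^{d+\min(j,l)}\le\frac{(2d+1)\tau}{1-\beta}|c|^2\|b\|^2.
\end{equation}

\emph{Step 3: Bounds for $H$.} For any square summable sequence $b$, let
\[
Z(k)=\sum_{j\ge0}\Xi_0^jc\otimes T^jb(k+j)=c\otimes b(k)+(\Xi_0\otimes T)Z(k+1).
\]
Put $\alpha_0=\|Z\|$ and $\alpha_1=\|(\Xi_0\otimes I)Z\|\le\beta\alpha_0$. Then $\big|\alpha_0-|c|\|b\|\big|\le\alpha_1$ and $\|Hb\|^2=\alpha_0^2-\alpha_1^2$. It follows that
\[
\frac{|c|\|b\|}{1+\beta}\le\alpha_0\le\frac{|c|\|b\|}{1-\beta},\qquad
(1-\beta^2)\alpha_0^2\le\|Hb\|^2\le|c|\|b\|(1+\beta)\alpha_0 .
\]
Consequently,
\begin{equation}\label{Hb}
\chi^{-1/2}|c|\|b\|\le\|Hb\|\le\chi^{1/2}|c|\|b\|.
\end{equation}
The same upper bound, with $\Xi_0^{d+1}c$ in place of $c$, gives $\|(H-H_d)b\|\le\chi^{1/2}\beta^{d+1}|c|\|b\|$.

\emph{Step 4: Conclusion.} By \eqref{bb} and \eqref{Hb}, $|c|\|b\|\le\frac{10}9\chi^{1/2}\|H\tilde b\|$. Thus
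\[
\|H_db-H\tilde b\|\le\|(H_d-H)b\|+\|H(b-\tilde b)\|\le\chi^{1/2}\tau|c|\|b\|\le\tfrac{10}9t\|H\tilde b\|.
\]
Since $t<1/10$, the squares $\|H_db\|^2$ and $\|H\tilde b\|^2$ differ by at most $2.35\,t\|H\tilde b\|^2$. The right side of \eqref{het} is at most
\[
\tfrac{100}{81}(1+\beta)(2d+1)t\|H\tilde b\|^2\le2.47(2d+1)t\|H\tilde b\|^2.
\]
The total relative error is at most $(4.94d+4.82)t\le\varepsilon_d$, which proves \eqref{comp}.

\section{Proof of Theorem 1}

Throughout, put $\eta(-1)=y(0)$.

``\emph{Necessity}'' By Lemma 1, every $x(0)$ admits a control with $x$ and $u$ square summable. Since $\E x(k+1)=A\E x(k)+B\E[\theta_ku(k-d)]$ and $\E x(k)\to0$, the pair $(A,B)$ is stabilizable. We may assume $\kappa_d>0$. Take $X$ from Lemma 2(2), and choose $x(0)$ so that $y_+(0)'Xy_+(0)>0$.

Let $\Delta_{-1}=\E$ and $\Delta_t=\E[\cdot|\F_t]-\E[\cdot|\F_{t-1}]$ for $t\ge0$. Then $w=\sum_{t\ge-1}\Delta_tw$. Because $\N_X$ is a bounded deterministic quadratic form, orthogonality of martingale differences gives
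\[
\E\N_X(w)=\sum_{t\ge-1}\E\N_X(\Delta_tw).
\]
We have $\Delta_tw(k)=0$ for $k\le t$. Applying $\Delta_t$ to \eqref{pred} gives $\Delta_ty(t+1)=\eta(t)$ and
\[
\Delta_ty(k+1)=A\Delta_ty(k)+B\Delta_tw(k),\qquad k\ge t+1 .
\]
These sequences lie in $\ell^2$ almost surely. So $\Delta_tw$, advanced by $t+1$ steps, steers $\eta_+(t)$. Lemmas 2 and 3 now yield
\[
\E\N_X(w)\ge\sum_{t\ge-1}\E[\eta_+(t)'\Phi(X)\eta_+(t)]
\ge\kappa_d\,y_+(0)'Xy_+(0)+\kappa_d(1-\varepsilon_d)\E\N_X(w).
\]
The left side is finite, and the first term on the right is positive. Hence $(1-\varepsilon_d)\kappa_d<1$.

``\emph{Sufficiency}'' \emph{Step 1: Marginal modes.} Let $A_e=\diag(A_+,A_\circ)$, and let the subscript $e$ denote the corresponding blocks. The pair $(A_e,B_e)$ is controllable. On finitely supported sequences, define the surjective map
\[
\mathcal Lw=-\sum_{k\ge0}A_e^{-k-1}B_ew(k).
\]
We claim that, for every $v\in\mathbb R^n$, the set $\{w:\mathcal Lw=v_e\}$ is dense in the set of $\ell^2$ sequences steering $v_+$.

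By translation it suffices to take $v=0$. Let $\gamma\in\ell^2$ be orthogonal to $\ker\mathcal L$. Then $\gamma(k)=B_e'(A_e')^{-k-1}p$ for some vector $p$. Since $\gamma(k)\to0$, observability gives $(A_e')^{-k}p\to0$, so $p_\circ=0$. Thus $\gamma$ is orthogonal to every sequence that steers zero, and the claim follows.

\emph{Step 2: Impulse responses.} Choose $\kappa$ with $\kappa_d<\kappa<(1+\varepsilon_d)^{-1}$, and take $X$ from Lemma 2(1). If $\nu=0$, omit all terms containing $X$. By Step 1, the finite-horizon versions of $\Phi(X)$ decrease to $\Phi(X)$. Their minimizers can be chosen linear in the initial state. So there is a linear map $v\mapsto w^v$, depending only on $v_+$, such that $w^v$ steers $v_+$ and $\N_X(w^v)\le\kappa v_+'Xv_+$.

By \eqref{eta} and $g_k\ge9\mu/10$, there is a constant $C$ with $\sum_{k\ge0}\E|\eta(k)|^2\le C\sum_k\E|w(k)|^2$. For $\delta>0$ put
\[
\Omega=\diag(X,0,0)+\delta I,\qquad
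\mathcal Q(w)=(1+\varepsilon_d)\N_X(w)+\delta C\sum_k|w(k)|^2 .
\]
By Lemma 3, every square summable admissible control satisfies
\begin{equation}\label{Q}
\sum_{k\ge0}\E[\eta(k)'\Omega\eta(k)]\le\E\mathcal Q(w).
\end{equation}
Fix $\delta$ so small that $\mathcal Q(w^v)\le v_+'Xv_+$ for all $v$. Then $\mathcal Q(w^v)<v'\Omega v$ for $v\ne0$. Approximate $w^v$ on a basis of $\mathbb R^n$ by Step 1. This gives matrices $K_0,K_1,\dots$, only finitely many of them nonzero, and $\vartheta<1$ such that $Kv=(K_jv)_{j\ge0}$ satisfies
\[
\mathcal L(Kv)=v_e,\qquad \mathcal Q(Kv)\le\vartheta\,v'\Omega v .
\]
By the first relation, the matrices defined by $Y_0=I$ and $Y_{j+1}=AY_j+BK_j$ decay exponentially.

\emph{Step 3: The controller.} Define recursively
\[
w(k)=\sum_{t=-1}^{k-1}K_{k-1-t}\,\eta(t),\qquad u(k)=w(k)/g_k .
\]
This control is admissible, and \eqref{pred} gives $y(k)=\sum_{t=-1}^{k-1}Y_{k-1-t}\eta(t)$.

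For $q\ge0$, let $w^q$ be obtained from $w$ by keeping only the terms with $t\le q-1$. It defines an admissible, finitely supported control that agrees with $u$ up to time $q$. It therefore produces the same $\eta(0),\dots,\eta(q)$. By \eqref{Q}, orthogonality of the $\eta(t)$, and invariance of $\mathcal Q$ under delay,
\[
\sum_{k=0}^q\E[\eta(k)'\Omega\eta(k)]\le\E\mathcal Q(w^q)=\sum_{t=-1}^{q-1}\E\mathcal Q(K\eta(t))\le\vartheta\sum_{t=-1}^{q-1}\E[\eta(t)'\Omega\eta(t)].
\]
The left side is thus at most $\vartheta(1-\vartheta)^{-1}y(0)'\Omega y(0)$ for every $q$. Hence $\eta$, $w$, $u$ and $y$ are square summable. Finally, $|x(k+d)-y(k)|$ is bounded by a constant times $\sum_{j=1}^d|u(k-j)|$, so $x$ is square summable as well. Lemma 1 completes the proof.

\section{Proof of Theorem 2}

For $\varepsilon_d=0$ the statement is Theorem 1. Otherwise $\beta^d<1/10$, so $\beta^{-2}-1\ge2\ln(1/\beta)>2/d$. Thus $\ell:=\beta^2/(1-\beta^2)<d/2$. We show that, whenever $r\ge1$ and $(rA,B)$ is stabilizable,
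\begin{equation}\label{scale}
\kappa_d(rA,B)\ge r^{d+2}\kappa_d(A,B).
\end{equation}

Assume $\kappa_d(A,B)>0$ and take $X$ from Lemma 2(2). The matrix $rA_+$ is a diagonal block of the unstable part of $rA$. Extend $X$ by zeros to that part. Suppose that, for $(rA,B)$, the sequence $w$ steers a vector whose component in this block is $v$. Then $\tilde w(k)=r^{-k-1}w(k)$ steers $v$ for $(A,B)$. By \eqref{N}, the cost of $w$ equals
\[
\sum_{k\in\mathbb Z}r^{2(d+1+k)}n_k,
\]
where $n_k\ge0$ is the $k$th term of $\N_X(\tilde w)$.

For $k\le0$ and $j\ge1$, the sequence $\zeta$ generated by $\tilde w$ satisfies $\zeta(k-j)=(\Xi_0\otimes T)^j\zeta(k)$. Moreover, $T'XT\le X$ and
\[
\sum_{j\ge1}(\Xi_0^j)'\Lambda\Xi_0^j=\Xi_0'\Xi_0\le\ell\Lambda .
\]
Hence $\sum_{j\ge1}n_{k-j}\le\ell n_k$. Summing over $k\le0$ gives $\sum_{k<0}|k|n_k\le\ell\sum_kn_k$. By Jensen's inequality, the cost of $w$ is at least
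\[
r^{2(d+1)}\sum_kr^{2\min(k,0)}n_k\ge r^{2(d+1-\ell)}\N_X(\tilde w)\ge r^{d+2}\kappa_d(A,B)\,v'Xv .
\]
Lemma 2(3) gives \eqref{scale}.

If $\kappa_d(A,B)<1$, then \eqref{scale} gives $\kappa_d(A/r_d,B)<1-\varepsilon_d\le(1+\varepsilon_d)^{-1}$. If $\kappa_d(A,B)\ge1$, then either $(r_dA,B)$ is not stabilizable or $\kappa_d(r_dA,B)\ge(1-\varepsilon_d)^{-1}$. Theorem 1 gives both assertions.

\section{Proof of Corollary 1}

(1) Consider first the complex scalar plant $A_+=\lambda$, $B_+=1$, with $X=1$. Put $\hat w(z)=\sum_kw(k)z^k$. On the unit circle, the transform of $\zeta$ has the same modulus as $c\,\phi(z)$, where
\[
\phi(z)=\frac{\hat w(z)}{1-\rho z/\bar\lambda}.
\]
As $w$ ranges over $\ell^2$, $\phi$ ranges over the Hardy space $H^2$. Steering $v$ means that $\phi(1/\lambda)=-\lambda v/(1-\rho/|\lambda|^2)$. The least squared $H^2$ norm under this constraint is $(1-|\lambda|^{-2})|\phi(1/\lambda)|^2$. So the least cost is $h_d(|\lambda|)|v|^2$.

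Now let $p^*A_+=\lambda p^*$ with $p\ne0$, and put $X=\operatorname{Re}(pp^*)$. The scalar calculation, applied to the input $p^*B_+w$, gives $\Phi(X)\ge h_d(|\lambda|)X$. Thus $\kappa_d\ge h_d(|\lambda|)>0$ for every eigenvalue $\lambda$ of $A_+$.

Conversely, take $X$ from Lemma 2(2). Its kernel is invariant under $T$, and hence under $A_+$. Let $v$ represent an eigenvector of $A_+$ on $\mathbb C^\nu/\ker X$, with eigenvalue $\lambda$. Let $w_0$ be the optimal scalar input that steers $1$ for this $\lambda$. By the rank assumption, we can solve $B_+w(k)=w_0(k)v$ with $w\in\ell^2$. This input steers $v$ modulo $\ker X$, and the costs of its real and imaginary parts add up to $h_d(|\lambda|)v^*Xv$. Therefore $\kappa_d\le h_d(|\lambda|)$.

It follows that $\kappa_d=\max_\lambda h_d(|\lambda|)$. The function $h_d$ is increasing: this is evident for $\rho=0$, and otherwise follows from \eqref{scale} for scalar plants. Hence $\kappa_d=h_d(a)$.

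(2) By Lemma 1, stabilizability at delay $d+1$ implies it at delay $d$, since the controller can hold back each input for one step. As $a\downarrow1$,
\[
d^*\sim\frac{\ln(1/(a-1))}{2(a-1)}.
\]
By \eqref{eps}, for $a$ close enough to $1$, every $d\ge d^*-2$ satisfies $\varepsilon_d<\min(1/2,\delta\ln a)$. For these delays $\kappa_d=a^{2(d-d^*)}$.

At $d=\lfloor d^*-\delta\rfloor$ we obtain $\kappa_d<e^{-2\varepsilon_d}\le(1+\varepsilon_d)^{-1}$. At $d=\lfloor d^*+\delta\rfloor+1$ we obtain $\kappa_d>e^{2\varepsilon_d}\ge(1-\varepsilon_d)^{-1}$. Theorem 1 gives the bounds.

\section{Proof of Corollary 2}

The function $\Psi(z)=|\Lambda^{1/2}(I-z\Xi_0)^{-1}c|^2$ is smooth and positive on the closed unit disc. Since $\sum_{j\ge0}(\Xi_0^j)'\Lambda\Xi_0^j=I$, we have
\[
\Psi(e^{\mathrm i\omega})=\sum_{k\in\mathbb Z}c'\Xi_0^{|k|}c\,e^{\mathrm ik\omega}=\psi(\omega).
\]
Use modal coordinates in which $A_+=\diag(\lambda_i)$ and $B_+=\col(1,\dots,1)$. Let $(x_i)$ be the Perron vector of the positive matrix $U$. It takes equal values on conjugate modes, so $X=\diag(x_i)$ represents a real positive definite form. By Parseval's identity, $\N_X(w)$ is the mean of $W|\hat w|^2$ over the unit circle, where
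\[
W(z)=\mu^{-2}\sum_jx_ja_j^{2d}\,\Psi\big(1/(\lambda_jz)\big).
\]
Let $\varphi$ be the outer function with real Taylor coefficients and $|\varphi|^2=W$ on the circle. Steering $v$ means that $\hat w(1/\lambda_i)=-\lambda_iv_i$ for all $i$. Minimum-norm interpolation for $\varphi\hat w\in H^2$ gives
\[
\Phi(X)=D^*C^{-1}D,\qquad D=\diag\big(\varphi(1/\lambda_i)\big),\qquad C_{ij}=\frac1{\lambda_i\bar\lambda_j-1}.
\]

The function $W$ is a positive combination of functions whose logarithms have a common Lipschitz constant, depending only on the channel. So $\ln W$ has this constant too. Since $\ln|\varphi|^2$ is the Poisson integral of $\ln W$, uniformly in $d$,
\[
(a_i^2-1)|\varphi(1/\lambda_i)|^2=(1+o(1))(a_i^2-1)W(e^{-\mathrm i\omega_i})=(1+o(1))\sum_jU_{ij}x_j=(1+o(1))\varrho(U)x_i .
\]
As the angles are distinct, $C$ tends to the identity after its diagonal is normalized to one. Hence
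\[
(1-o(1))\varrho(U)X\le\Phi(X)\le(1+o(1))\varrho(U)X,
\]
and Lemma 2(3) completes the proof.

\end{document}
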